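# A SHORT ANALYSIS OF THE PRIMAL-DUAL ACTIVE SET ALGORITHM FOR BILATERAL CONSTRAINTS AND LARGE CONTROL COST

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of Hintermüller's descent and convergence theorems for a primal-dual active set algorithm in boundary control with two-sided bounds. Let $\alpha$ be the control cost, $\sigma$ the parameter of the algorithm, and $C$ a bound for the norm of the linear part of the control-to-state map. Under the original hypotheses, descent of the merit function follows from one pointwise estimate. Convergence is proved separately, by a two-step recursion for the error. It is strong, R-linear and global whenever $\sigma\ge\alpha>\sqrt2\,C^2$, which the original hypotheses imply. The same arguments give finite termination of the discrete method under the original parameter condition when the control mass matrix is diagonal. An example shows that this restriction cannot be dropped.

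## 1. Introduction

We consider the optimal control problem

$$
\begin{aligned}
&\text{minimize}\quad J(y,u)=\tfrac12\int_\Omega (y-z_d)^2\,dx+\tfrac\alpha2\int_{\Gamma_1}(u-u_d)^2\,ds,\\
&\text{subject to}\quad -\Delta y+cy=g\ \text{ in }\Omega,\qquad \tfrac{\partial y}{\partial n}=u\ \text{ on }\Gamma_1,\qquad y=0\ \text{ on }\Gamma_2,\\
&\text{and}\quad a\le u\le b\ \text{ a.e. on }\Gamma_1 .
\end{aligned}\tag{1.1}
$$

Here $\Omega$ is a bounded smooth domain, $\Gamma_2$ is a closed part of $\partial\Omega$ of positive measure, and $\Gamma_1=\partial\Omega\setminus\Gamma_2$. The data satisfy $\alpha>0$, $z_d,g\in L^2(\Omega)$, $0\le c\in L^\infty(\Omega)$ and $u_d,a,b\in L^\infty(\Gamma_1)$, with $a<b$ a.e.

Hintermüller [4] extended the active set strategy of Bergounioux, Ito and Kunisch [2] to (1.1). The algorithm, recalled in §3, has a parameter $\sigma>0$ and uses no line search. The analysis in [4] rests on two conditions:

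$$\rho+\alpha\le\sigma\le\alpha+\frac{\alpha^2}{C^2}-\frac{\alpha^2}{\rho}\quad\text{for some }\rho>0,\tag{1.2}$$

$$(\sigma-\alpha)\|u^n-u^{n-1}\|_{\mathcal P^n}^2\le\sigma\|b-a\|_{\mathcal P^n}^2 .\tag{1.3}$$

The constant $C$ is defined in §2, and $\mathcal P^n$ is the set where the control leaves one bound and overshoots the other. Under these conditions an augmented Lagrangian merit function does not increase [4, Theorem 4.5]. Under strict versions of them at all levels, together with $\operatorname{ess\,inf}(b-a)>0$, the states and adjoint states converge strongly, and the controls and multipliers converge weakly [4, Theorem 4.9].

Merit functions are also the tool of Kunisch and Rösch [8], for a general class of constrained problems with large $\alpha$, and of Ito and Kunisch [7], for nonlinear problems with bilateral constraints and $\sigma=\alpha$. The method can be read as a semismooth Newton method [5]. For $\sigma=\alpha$, Hinze and Vierling [6, Lemma 3.10] state global convergence in a distributed control setting when $\alpha>\frac43C^2$. Direct contraction of the Newton error under a smallness condition is a known idea; see Mangasarian [9] and [1] for absolute value equations. For small $\alpha$ one turns to globalized methods such as [10].

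Results for $\sigma=\alpha$ do not cover the theorems of [4]. Condition (1.2) forces $\sigma>\alpha$, and with two bounds the iterates depend on $\sigma$. For example, a point at the lower bound whose multiplier lies in $(\alpha(b-a),\sigma(b-a)]$ is released, whereas the method with $\sigma=\alpha$ would move it to the upper bound.

We prove both theorems as follows.

*Convergence* (Theorem 4.3). Wherever the algorithm declares a point inactive, an admissible value lies between the two preceding values of $u+\lambda/\alpha$. This bounds the error by the two preceding errors, and gives strong R-linear convergence for $\sigma\ge\alpha>\sqrt2\,C^2$. The argument needs no merit function, a priori bounds, elliptic regularity, compactness or subsequences. It also dispenses with (1.3), the upper bound on $\sigma$ and the uniform gap between $a$ and $b$. We have not seen it elsewhere.

*Descent* (Theorem 4.2). Here we keep the hypotheses (1.2), (1.3) and the basic estimates of [2, 4]. We observe that the merit function is a plain quadratic penalty function along the iterates. The projection inequality then treats the whole active set at once, and one pointwise lemma replaces Lemmas 4.1, 4.3 and 4.4 of [4] and the ensuing norm estimates.

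Two further statements in [4] need correction. Strict descent [4, Corollary 4.6] can fail once the solution has been reached (Remark 4.4). The discrete result [4, Theorem 5.1] is false for general mass matrices (Example 5.2), and we prove it for diagonal ones.

Sections 2 and 3 set up the problem and the algorithm. The two proofs are in §4, the discrete problem is treated in §5, and §6 concludes.

## 2. Preliminaries

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Gamma_1)$, and add a subscript for other sets. Pointwise statements hold almost everywhere. The pointwise projection onto $[a,b]$ is denoted by $\pi$, and the trace on $\Gamma_1$ by $\tau$.

On $V=\{\psi\in H^1(\Omega):\psi=0\text{ on }\Gamma_2\}$ the form $e(y,\psi)=(\nabla y,\nabla\psi)_\Omega+(cy,\psi)_\Omega$ is bounded and coercive. By the Lax–Milgram theorem, the equations

$$e(y,\psi)=(g,\psi)_\Omega+(u,\tau\psi),\qquad e(p,\psi)=(z_d-y,\psi)_\Omega\qquad(\psi\in V)$$

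define continuous affine maps $u\mapsto y(u)$ and $u\mapsto p(u)$ from $L^2(\Gamma_1)$ to $V$.

Let $S:L^2(\Gamma_1)\to L^2(\Omega)$ be the linear part of $y(\cdot)$. It is injective because $\tau V$ is dense in $L^2(\Gamma_1)$. Its adjoint is $S^*f=\tau q$, where $q\in V$ solves $e(q,\cdot)=(f,\cdot)_\Omega$. Throughout, $C>0$ is any constant with $\|S^*\|\le C$. The constant of [4, (4.6)], the trace norm times the stability constant of the adjoint equation, is one such. For $K=S^*S$ we have

$$\|Ku\|^2\le C^2\|Su\|_\Omega^2=C^2(Ku,u).\tag{2.1}$$

The quadratic functional $\hat J(u)=J(y(u),u)$ has Hessian $\alpha I+K$ and gradient $-\lambda(u)$, where $\lambda(u)=\tau p(u)-\alpha(u-u_d)$. Put $w(u)=u+\lambda(u)/\alpha$. Then

$$\alpha\,(w(u)-w(\tilde u))=-K(u-\tilde u).\tag{2.2}$$

Since $\hat J$ is strongly convex, (1.1) has a unique optimal control $u^*$. Write $y^*,p^*,\lambda^*,w^*$ for the associated quantities. The optimal control is characterized by $u^*=\pi(u^*+t\lambda^*)$ for any one $t>0$. In particular, $u^*=\pi(w^*)$.

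Finally, (1.2) and the arithmetic-geometric mean inequality give

$$\frac2\alpha\le\frac1{\sigma-\alpha}+\frac{\sigma-\alpha}{\alpha^2}\le\frac1\rho+\frac{\sigma-\alpha}{\alpha^2}\le\frac1{C^2}.\tag{2.3}$$

Thus (1.2) implies $\sigma>\alpha\ge2C^2$.

## 3. The algorithm

**Algorithm AS** [4]. Choose $u^0,\lambda^0\in L^2(\Gamma_1)$. For $n=1,2,\dots$:

1. With $v^{n-1}=u^{n-1}+\lambda^{n-1}/\sigma$, set
$$\mathcal A_a^n=\{v^{n-1}<a\},\quad \mathcal A_b^n=\{v^{n-1}>b\},\quad \mathcal A^n=\mathcal A_a^n\cup\mathcal A_b^n,\quad \mathcal I^n=\Gamma_1\setminus\mathcal A^n .$$
2. Find $u^n$ with $u^n=a$ on $\mathcal A^n_a$, $u^n=b$ on $\mathcal A_b^n$ and $\lambda(u^n)=0$ on $\mathcal I^n$.
3. Set $y^n=y(u^n)$, $p^n=p(u^n)$, $\lambda^n=\lambda(u^n)$ and $w^n=w(u^n)$.

Stop when both active sets are the same at two consecutive levels.

Step 2 minimizes $\hat J$ over a closed affine subspace, so it has a unique solution. If the stopping test is met at level $n\ge2$, then $u^n=u^{n-1}$. Whenever this equality holds, $\lambda^{n-1}=\lambda^n$, and steps 1 and 2 give $u^{n-1}=\pi(v^{n-1})$, that is, $u^{n-1}=u^*$. Continuing after the stop only repeats $u^*$, so we may regard the sequence as infinite.

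**Lemma 3.1.** *Let $\sigma\ge\alpha$ and $n\ge2$.*

(a) *$w^{n-1}<a$ on $\mathcal A_a^n$ and $w^{n-1}>b$ on $\mathcal A_b^n$. Hence $u^n=\pi(w^{n-1})$ on $\mathcal A^n$.*

(b) *On $\mathcal I^n$ we have $a\le u^{n-1}\le b$. Moreover, $\lambda^{n-1}\ge0$ on $\mathcal I^n\cap\mathcal A_a^{n-1}$ and $\lambda^{n-1}\le0$ on $\mathcal I^n\cap\mathcal A_b^{n-1}$.*

*Proof.* On $\mathcal I^{n-1}$ the functions $u^{n-1},v^{n-1},w^{n-1}$ coincide, and the claims are immediate. On $\mathcal A^{n-1}$ we have $u^{n-1}\in\{a,b\}$, and $v^{n-1}$ lies between $u^{n-1}$ and $w^{n-1}$ because $\sigma\ge\alpha$. This gives (a). The signs in (b) follow from $a\le v^{n-1}\le b$ on $\mathcal I^n$. □

## 4. Convergence analysis

With $t_+=\max\{0,t\}$ and $t_-=\min\{0,t\}$, the merit function of [4, (4.1)] is

$$
\begin{aligned}
L^n=J(y^n,u^n)&+\frac1{2\sigma}\int_{\mathcal I^n\cup\mathcal A_a^n}\big[(\sigma(a-u^n)-\lambda^n_-)_+^2-(\lambda_-^n)^2\big]\,ds\\
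&+\frac1{2\sigma}\int_{\mathcal I^n\cup\mathcal A_b^n}\big[(\sigma(u^n-b)+\lambda^n_+)_+^2-(\lambda_+^n)^2\big]\,ds .
\end{aligned}
$$

The integrands vanish on the respective active sets, and $\lambda^n=0$ on $\mathcal I^n$. Therefore

$$L^n=\hat J(u^n)+\frac\sigma2\|D^n\|^2,\qquad D^n=|u^n-\pi(u^n)|.$$

Fix $n\ge2$ and put $\delta=u^n-u^{n-1}$ and $h=K\delta$, so that

$$\lambda^{n-1}-\lambda^n=\alpha\delta+h.\tag{4.1}$$

Taylor expansion of $\hat J$ about $u^n$ gives

$$2(L^n-L^{n-1})=-\|S\delta\|_\Omega^2+\int_{\Gamma_1}\phi\,ds,\qquad \phi=-\alpha\delta^2-2\lambda^n\delta+\sigma(D^n)^2-\sigma(D^{n-1})^2.\tag{4.2}$$

The set appearing in (1.3) is

$$\mathcal P^n=(\mathcal A_a^{n-1}\cap\{u^n>b\})\cup(\mathcal A_b^{n-1}\cap\{u^n<a\})\subset\mathcal I^n.$$

**Lemma 4.1.** *If $\sigma>\alpha$, then*

$$\phi\le\begin{cases}h^2/(\sigma-\alpha)&\text{on }\mathcal A^n,\\ (\sigma-\alpha)h^2/\alpha^2&\text{on }\mathcal I^n\setminus\mathcal P^n,\\ (\sigma-\alpha)\delta^2-\sigma(b-a)^2&\text{on }\mathcal P^n.\end{cases}$$

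*Proof.* On $\mathcal A^n$ we have $u^n=\pi(v^{n-1})$ and $D^n=0$, and we claim that

$$2\lambda^{n-1}\delta+\sigma(D^{n-1})^2\ge\sigma\delta^2 .$$

If $\lambda^{n-1}=0$, then $u^n=\pi(u^{n-1})$ and equality holds. Otherwise $u^{n-1}\in\{a,b\}$, and the projection inequality $(v^{n-1}-u^n)\delta\ge0$ reads $\lambda^{n-1}\delta\ge\sigma\delta^2$. This proves the claim. Eliminating $\lambda^n$ by (4.1), we obtain

$$\phi\le2h\delta-(\sigma-\alpha)\delta^2\le h^2/(\sigma-\alpha).$$

On $\mathcal I^n$ we have $\lambda^n=0$, and $D^{n-1}=0$ by Lemma 3.1(b). Thus

$$\phi=\sigma(D^n)^2-\alpha\delta^2\qquad\text{and}\qquad D^n\le|\delta|.$$

On $\mathcal P^n$ we have $|\delta|=D^n+(b-a)$, so $(D^n)^2\le\delta^2-(b-a)^2$. This is the third bound.

Off $\mathcal P^n$ we may assume $D^n>0$, since otherwise $\phi\le0$. Then $\lambda^{n-1}\delta\le0$. Indeed, $\lambda^{n-1}=0$ on $\mathcal I^{n-1}$; on $\mathcal A_a^{n-1}$ we have $\lambda^{n-1}\ge0$ and $u^n<a$; and $\mathcal A_b^{n-1}$ is symmetric. Now (4.1) yields $\alpha|\delta|\le|h|$, and so $\phi\le(\sigma-\alpha)\delta^2\le(\sigma-\alpha)h^2/\alpha^2$. □

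**Theorem 4.2** (descent). *Assume (1.2), and let $\kappa=\max\{1/(\sigma-\alpha),\,(\sigma-\alpha)/\alpha^2\}$. Then $\kappa C^2<1$, and at every level $n\ge2$ at which (1.3) holds,*

$$L^n-L^{n-1}\le-\tfrac12(1-\kappa C^2)\|y^n-y^{n-1}\|_\Omega^2\le0 .$$

*At such a level, $L^n<L^{n-1}$ unless $u^n=u^{n-1}=u^*$.*

*Proof.* The bound $\kappa C^2<1$ follows from (2.3). By Lemma 4.1, (1.3) and (2.1),

$$\int_{\Gamma_1}\phi\,ds\le\kappa\|h\|^2\le\kappa C^2\|S\delta\|_\Omega^2.$$

Insert this in (4.2) and note that $S\delta=y^n-y^{n-1}$. The last assertion holds because $S$ is injective. □

The convergence theorem does not use the merit function.

**Theorem 4.3** (convergence). *Let $\sigma\ge\alpha>\sqrt2\,C^2$, which holds in particular under (1.2). Put $q=\sqrt2\,C^2/\alpha<1$. Then, for every starting point,*

$$\|u^n-u^*\|+\|\lambda^n-\lambda^*\|+\|y^n-y^*\|_{H^1(\Omega)}+\|p^n-p^*\|_{H^1(\Omega)}=O(q^{n/2}).$$

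*Proof.* Let $\theta=C^2/\alpha$ and $f^n=w^n-w^*$. Define $r^n$ by

$$u^n-u^*=\chi_{\mathcal I^n}f^n+r^n.\tag{4.3}$$

We claim that for $n\ge3$, pointwise,

$$|r^n|\le\max\{|f^{n-1}|,|f^{n-2}|\}.\tag{4.4}$$

On $\mathcal A^n$, Lemma 3.1(a) gives $|r^n|=|\pi(w^{n-1})-\pi(w^*)|\le|f^{n-1}|$.

On $\mathcal I^n$ we have $u^n=w^n$, so $|r^n|=|w^*-\pi(w^*)|$ is the distance from $w^*$ to $[a,b]$. By Lemma 3.1, at each point of $\mathcal I^n$ one of the following holds, according to whether the point lies in $\mathcal I^{n-1}$, $\mathcal A_a^{n-1}$ or $\mathcal A_b^{n-1}$:

$$a\le w^{n-1}\le b,\qquad w^{n-2}<a\le w^{n-1},\qquad w^{n-1}\le b<w^{n-2}.$$

In each case some $t\in[a,b]$ lies between $w^{n-2}$ and $w^{n-1}$. Hence $|r^n|\le|w^*-t|\le\max\{|f^{n-1}|,|f^{n-2}|\}$, which proves (4.4).

By (2.2), $\alpha f^n=-K(u^n-u^*)$. So (2.1) and (4.3) give

$$\|f^n\|^2\le-\theta\,(f^n,u^n-u^*)=-\theta\|f^n\|_{\mathcal I^n}^2-\theta\,(f^n,r^n)\le\theta\|f^n\|\,\|r^n\| .$$

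Together with (4.4), this yields

$$\|f^n\|^2\le\theta^2\|r^n\|^2\le\theta^2\big(\|f^{n-1}\|^2+\|f^{n-2}\|^2\big).\tag{4.5}$$

Since $2\theta^2=q^2<1$, induction gives $\|f^n\|^2=O(q^n)$. By (4.3) and (4.4), $\|u^n-u^*\|=O(q^{n/2})$. The remaining variables are continuous affine functions of $u^n$. □

Theorems 4.2 and 4.3 contain Theorems 4.5 and 4.9 of [4], respectively. We add two remarks on the hypotheses.

**Remark 4.4.** (i) The sets in $L^n$ are defined only for $n\ge1$. For the start $u^0=a$, $\lambda^0=\lambda(a)_-$ proposed in [4], it is natural to put $\mathcal A_a^0=\Gamma_1$ and $L^0=\hat J(a)$. Theorem 4.2 then holds for $n=1$ too. Indeed, $\delta=\phi=0$ on $\mathcal A^1=\{\lambda(a)<0\}$, and on $\mathcal I^1$ the proof of Lemma 4.1 applies with $\lambda(a)\ge0$ in place of $\lambda^0$. The start at $b$ is symmetric.

(ii) For general starting points, a change of the active sets does not by itself force strict descent, as [4, Corollary 4.6] would suggest. Take $u_d=a$, $z_d=y(a)$, $u^0=a$ and $\lambda^0=-1$. Then $\mathcal A^1=\Gamma_1$ and $\mathcal A^2=\emptyset$, but $u^1=u^2=u^*$ and $L^1=L^2$.

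**Remark 4.5.** Strong convergence holds even for $\sigma\ge\alpha>C^2$. The bound $|r^n|\le|f^{n-1}|$ can fail only on $\mathcal I^n\cap\mathcal A^{n-1}$, say at a point where $w^{n-2}<a\le w^{n-1}$. Failure there requires $w^*>a$, and then

$$|r^{n-1}|+|r^n|=(u^*-a)+(w^*-u^*)\le|f^{n-2}| .$$

At a given point this cannot happen at two consecutive levels. Hence $\sum_{n=3}^N|r^n|^2\le\sum_{n=1}^{N-1}|f^n|^2$ pointwise. For $\theta<1$, the first inequality in (4.5) then makes $\|f^n\|^2$ and $\|r^n\|^2$ summable, and $u^n\to u^*$ by (4.3).

## 5. The finite-dimensional algorithm

The discrete problem of [4], with $Y\in\mathbb R^k$, $U\in\mathbb R^l$ and Euclidean norms, is

$$
\begin{aligned}
&\text{minimize}\quad Q(Y,U)=\tfrac12\|M_\Omega^{1/2}(Y-Z_d)\|^2+\tfrac\alpha2\|M_\Gamma^{1/2}(U-U_d)\|^2\\
&\text{subject to}\quad S_\Omega Y=G-S_\Gamma U,\qquad A\le U\le B.
\end{aligned}
$$

The matrices $M_\Omega,M_\Gamma$ are symmetric positive definite, and $S_\Omega$ is symmetric and invertible. The algorithm is that of §3, with $\lambda$ replaced by the negative Euclidean gradient $\Lambda$ of the reduced objective. As in §4, the merit function reduces to $\bar L^n=Q(Y^n,U^n)+\frac\sigma2\|U^n-\pi(U^n)\|^2$.

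Let $\underline m\le\overline m$ be the extreme eigenvalues of $M_\Gamma$. Put $R=S_\Gamma^TS_\Omega^{-1}M_\Omega^{1/2}$, $c_1=\|R\|$ and $c_2=\|M_\Gamma^{-1}R\|$. After rearrangement, the conditions of [4, Theorem 5.1] are

$$\alpha\overline m+\rho\le\sigma,\qquad \gamma:=\frac{c_1^2}{\rho}+\frac{(\sigma-\alpha\underline m)c_2^2}{\alpha^2}<1\quad\text{for some }\rho>0,\tag{5.1}$$

$$(\sigma-\alpha\underline m)\|U^n-U^{n-1}\|_{\mathcal P^n}^2\le\sigma\|B-A\|_{\mathcal P^n}^2,\qquad A_i<B_i\ \text{ for }i\in\mathcal P^n.\tag{5.2}$$

**Theorem 5.1.** *Let $M_\Gamma=\operatorname{diag}(m_i)$ and assume (5.1). From any starting point, the algorithm stops at the solution after finitely many steps. At every level $n\ge2$ at which (5.2) holds, $\bar L^n<\bar L^{n-1}$ unless $U^n=U^{n-1}=U^*$.*

*Proof.* Give the index $i$ the weight $m_i$, and measure states by $\|M_\Omega^{1/2}\cdot\|$. This is the setting of §§2–4 with $K=M_\Gamma^{-1}RR^T$ and $\lambda=M_\Gamma^{-1}\Lambda$, except that $\sigma$ becomes the function $\sigma/m_i>\alpha$. Lemmas 3.1 and 4.1 are pointwise, so they remain valid, as do (4.2) and Theorem 4.3.

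The largest eigenvalue of $K$ is at most $c_1c_2$, so we may take $C^2=c_1c_2$. From $\sigma-\alpha\underline m\ge\rho$ we get $2c_1c_2/\alpha\le\gamma<1$. Hence $U^n\to U^*$. Each $U^n$ with $n\ge1$ is determined by one of finitely many partitions. So $U^n=U^*$ eventually, and the active sets repeat.

For descent, let $\eta=\|R^T\delta\|$, the norm of the state increment. In Euclidean norms, $\|M_\Gamma h\|\le c_1\eta$ and $\|h\|\le c_2\eta$. After multiplication by $m_i$, the three bounds of Lemma 4.1 are at most

$$\frac{(m_ih_i)^2}{\rho},\qquad\frac{(\sigma-\alpha\underline m)h_i^2}{\alpha^2},\qquad(\sigma-\alpha\underline m)\delta_i^2-\sigma(B_i-A_i)^2.$$

Summing and using (4.2) and (5.2), we obtain $2(\bar L^n-\bar L^{n-1})\le-(1-\gamma)\eta^2$.

If $\eta=0$, then $h=0$. The proof of Lemma 4.1 then gives $\phi_i\le-(\sigma/m_i-\alpha)\delta_i^2$ on $\mathcal A^n$, $\phi_i=-\alpha\delta_i^2$ on $\mathcal I^n\setminus\mathcal P^n$, and strict inequality on $\mathcal P^n$. So the descent is strict whenever $\delta\ne0$. □

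The computations in [4] use a diagonal $M_\Gamma$, but Theorem 5.1 there is stated without this restriction. A cycling example of Curtis, Han and Robinson [3] can be adapted to show that the restriction is needed.

**Example 5.2.** Let $k=l=3$, let $E$ be the identity matrix, and let

$$H=\begin{pmatrix}4&5&-5\\5&9&-5\\-5&-5&7\end{pmatrix},\qquad z=\begin{pmatrix}2\\1\\-3\end{pmatrix}.$$

The matrix $H$ is positive definite with trace $20$. For small $\varepsilon>0$ take

$$M_\Omega=S_\Omega=E,\quad S_\Gamma=\varepsilon E,\quad M_\Gamma=H-\varepsilon^2E,\quad G=Z_d=0,\quad U_d=-M_\Gamma^{-1}z,$$

and $A_i=-2$, $B_i=0$, $\alpha=\rho=1$, $\sigma=21$. Then $\Lambda(U)=-HU-z$. Condition (5.1) holds because $\overline m<20$ and $c_1,c_2=O(\varepsilon)$. The start $U^0=B$, $\Lambda^0=\Lambda(B)_+$ of [4] produces:

| $n$ | $\mathcal A_b^n$ | $U^n$ | $\Lambda^n$ |
|---|---|---|---|
| 1 | $\{3\}$ | $(-\frac{13}{11},\frac6{11},0)$ | $(0,0,-\frac2{11})$ |
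| 2 | $\{2\}$ | $(\frac13,0,\frac23)$ | $(0,\frac23,0)$ |
| 3 | $\{1,2,3\}$ | $(0,0,0)$ | $(-2,-1,3)$ |

Next, $\mathcal A_b^4=\{3\}$. The sets $\mathcal A_a^n$ and $\mathcal P^n$ are always empty, so (5.2) holds at every level, yet the algorithm cycles.

## 6. Conclusion

For $\sigma\ge\alpha>\sqrt2\,C^2$, convergence of Algorithm AS follows from the pointwise bound (4.4) and the operator inequality (2.1). Under (1.2) and (1.3), descent of the merit function is a separate consequence of Lemma 4.1 and the same operator inequality. In particular, condition (1.3), which depends on the iterates, is not needed for convergence. Nothing is claimed here for $\alpha\le C^2$ or $\sigma<\alpha$.
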